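# All-Pairs Mincut Separation is no Harder than a Gomory-Hu Tree: Nearest Mincuts and Edge Sensitivity in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gomory-Hu tree records one minimum cut for each pair of vertices of an undirected graph. Abboud, Li, Panigrahi, and Saranurak (FOCS 2023) construct it in $m^{1+o(1)}$ time. We show that the same time suffices to answer a query about *all* minimum cuts of every pair: given $s,t,u,v$, does some $(s,t)$-mincut separate $u$ from $v$? For polynomially bounded integer weights, we deterministically build a data structure of $O(n\log n)$ words that answers this query in $O(\log^2 n)$ time. It also decides membership in any nearest mincut, and returns any max-flow value after the insertion or failure of one unit-weight edge. The construction is a deterministic reduction to polylogarithmically many Gomory-Hu tree and max-flow computations.**

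***Index Terms*—Gomory-Hu trees, All-pairs minimum cuts, Sensitivity oracles**

## I. Introduction

Consider a connected undirected graph $G$ with $n$ vertices, $m$ edges, and positive integer weights bounded by a polynomial in $n$. Gomory and Hu [GH61] proved that a single tree encodes an $(s,t)$-mincut for every pair $s,t$. Abboud, Li, Panigrahi, and Saranurak [ALPS23] computed such a tree (GHTREE) in randomized $m^{1+o(1)}$ time. That bound has since been made deterministic [AKL+25], and a recent preprint reduces the problem deterministically to polylogarithmically many max-flows [Det26].

The output of these algorithms is limited: the tree keeps one mincut per pair, out of possibly exponentially many. It does not tell us whether the failure of an edge lowers the $(s,t)$-maxflow, whether a new edge raises it, or which vertices are on the side of $s$ in every $(s,t)$-mincut. All three questions reduce to the following one.

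> **Separation query $(s,t;u,v)$, for $s\ne t$ and $u\neq v$:** is there an $(s,t)$-mincut with $u$ and $v$ on different sides?

Bhanja, Parter, and Petruschka [BPP26] recently showed that the answers to all these queries fit in $O(n)$ space, with $O(n)$ time to decode a pair $s,t$. To our knowledge, no representation with sublinear query time was known to be computable in subquadratic time, even for sparse graphs. We strengthen the main theorem of [ALPS23], and its derandomization, so that it delivers one.

**Theorem I.1.** *For undirected graphs with polynomially bounded integer weights, a deterministic $m^{1+o(1)}$-time algorithm computes a* GHTREE *together with a data structure of $O(n\log n)$ words that answers every separation query in $O(\log^2 n)$ worst-case time.*

This extends the max-flow oracle of [ALPS23, Corollary I.2] from $G$ to every graph that differs from $G$ by one unit of weight. The *nearest* $(s,t)$-mincut is the smallest side containing $s$ among all $(s,t)$-mincuts.

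**Corollary I.2.** *After the same preprocessing, each of the following takes $O(\log^2 n)$ time for any $s\neq t$:*

1. *deciding whether a given vertex lies in the nearest $(s,t)$-mincut;*
2. *computing the $(s,t)$-maxflow value after the weight of one given edge is lowered by one;*
3. *computing the $(s,t)$-maxflow value after one unit-weight edge is inserted between two given vertices.*

We do not speed up the computation of the tree itself. We use it as a subroutine, and show that the additional information costs only a polylogarithmic factor.

**Theorem I.3.** *The data structure of Theorem I.1 can be built deterministically in $\tilde O(m)$ time plus $\operatorname{polylog}(n)$ calls to any* GHTREE *algorithm and any max-flow algorithm. Each call is on an undirected graph with $O(n)$ vertices, $O(m)$ edges, and polynomially bounded integer weights.*

On such graphs, a GHTREE [AKL+25, Theorem 1.1] and a maximum flow [vdBCP+23] can each be computed deterministically in $m^{1+o(1)}$ time. So Theorem I.3 implies Theorem I.1. Combined with [Det26], it needs only polylogarithmically many max-flows. A near-linear max-flow algorithm, as announced in [Max26], then makes the whole construction near-linear.

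Connectivity is assumed only for convenience. In a disconnected graph, a query with all four vertices in one component is answered inside that component. Any other query has answer yes exactly when $u$ and $v$ are in different components.

### A. Related Work

Picard and Queyranne [PQ80] describe all mincuts of one pair using one maximum flow. Gusfield and Naor [GN93] extend this to all pairs by storing such a description for each edge of a GHTREE. For one terminal set, all Steiner mincuts are described by the connectivity carcass of Dinitz and Vainshtein [DV94]. He, Huang, and Saranurak [HHS24] compute the corresponding cactus with polylogarithmically many max-flows. Our problem involves up to $n-1$ different cut values at once.

The closest work concerns compact all-pairs structures [BGK22], [BP22], [BKP26], [BPP26]; see Table I. The structure of [BPP26] is smaller than ours by a logarithmic factor. It also reports a separating cut, whereas ours only decides whether one exists. Our gains are in construction time and in the time for a single query.

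| Reference | Information for every pair | Space | Query time | Construction |
|---|---|---|---|---|
| [ALPS23], [AKL+25] | value and one mincut | $O(n)$ | $\tilde O(1)$ for the value | $m^{1+o(1)}$ |
| [GN93] | all mincuts | $O(nm)$ | polynomial | $O(n)$ max-flows |
| [BP22] | edge insertion or failure | $O(n^2)$ | $O(1)$ | $\Omega(n^2)$ |
| [BKP26] | nearest mincut | $O(n)$ | $O(n)$ | † |
| [BPP26] | separation | $O(n)$ | $O(n)$ | † |
| **Theorem I.1** | separation | $O(n\log n)$ | $O(\log^2 n)$ | $m^{1+o(1)}$ |

TABLE I: All-pairs mincut structures. The main theorems of the works marked † bound space and query time only.

## II. Technical Overview

*a) Notation.* In a connected graph $H=(V,E,w)$, let $w(X,Y)$ be the weight between disjoint sets $X$ and $Y$. Write $\delta(X)=w(X,V\setminus X)$ and $\deg(x)=\delta(\{x\})$, and let $N(x)$ be the set of neighbors of $x$.

An *$(s,t)$-mincut* is a set containing $s$ and avoiding $t$ of minimum value $\lambda(s,t)$. A *mincut between $s$ and $t$* is an $(s,t)$- or $(t,s)$-mincut. A *mincut* is a mincut between some pair. A cut is *trivial* if one side is a single vertex. Contraction merges parallel edges and deletes loops.

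We use $\lambda(x,z)\ge\min\{\lambda(x,y),\lambda(y,z)\}$ and the identities

$$\delta(X)+\delta(Y)=\delta(X\cap Y)+\delta(X\cup Y)+2w(X\setminus Y,\,Y\setminus X),\tag{1}$$

$$\delta(X)+\delta(Y)=\delta(X\setminus Y)+\delta(Y\setminus X)+2w(X\cap Y,\,V\setminus(X\cup Y)).\tag{2}$$

**Fact II.1** ([PQ80]). *If $Y,Z$ are $(s,t)$-mincuts, then so are $Y\cap Z$ and $Y\cup Z$, and no edge joins $Y\setminus Z$ to $Z\setminus Y$. Given a maximum $(s,t)$-flow, the $(s,t)$-mincuts are exactly the sets that contain $s$, avoid $t$, and have no outgoing residual arc.*

### A. Part I: Prime Decompositions

The Gomory-Hu procedure splits the graph along mincuts until every pair is separated. We continue to split until no part has a nontrivial mincut, and call the result a *prime decomposition*. The notion is in the spirit of Cunningham's decompositions [Cun83], but uses mincuts of all values.

The additional cuts are tied with cuts already found, so a GHTREE algorithm need not return them. Perturbing the weights reveals some ties, but a long chain of ties might be revealed only one cut at a time. We therefore maintain a set of terminals that accounts for all remaining nontrivial mincuts. Maximal isolating cuts [HHS24] eliminate the mincuts with a single terminal on one side. Then polylogarithmically many deterministic perturbations either split up the terminals or certify that most of them can be dropped.

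### B. Part II: Answering Queries

Many mincuts cross the decomposition, and the data structure must account for them. Such a mincut takes from a contracted part only a *piece*: a set that costs nothing to add, provided all its outside neighbors are already in the cut. This behavior underlies the stretched vertices of [DV94] and the merged/split dichotomy of [BPP26].

We recurse on a centroid of the decomposition. Primeness ensures that each vertex needs only four piece records per level. A piece may still have many outside neighbors. However, the maximal mincuts avoiding a vertex $b$, taken over all pairs, meet $N(b)$ in a laminar family. The proof is an uncrossing of the kind used for splitting-off [Fra92]. Consequently, two neighbors can stand in for any set of neighbors.

### C. Summary of Contributions

The new ingredients are the deterministic construction of a prime decomposition (Section IV) and the centroid recursion that computes these laminar families and answers queries (Section V). Section III contains the tools common to both.

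## III. Pieces and Decompositions

### A. Anchors and Pieces

**Definition III.1.** A vertex $a\in W\subsetneq V$ is an *anchor* of $W$ if every subset of $W$ containing $a$ has value at least $\delta(W)$. Given the anchor, a *piece* of $W$ is a set $P\subseteq W\setminus\{a\}$ with $\delta(W\setminus P)=\delta(W)$. Its *attachment* $\operatorname{att}(P)$ is the set of vertices outside $W$ adjacent to $P$.

An $(a,b)$-mincut has anchor $a$. The piece condition is equivalent to $w(P,V\setminus W)=w(P,W\setminus P)$, so a nonempty piece has a nonempty attachment.

The sets $(V\setminus W)\cup P$ are exactly the minimum cuts containing $V\setminus W$ and avoiding $a$. By Fact II.1, pieces are closed under union and intersection. Moreover, for pieces $P,P'$, no edge joins $P\setminus P'$ to $P'\setminus P$.

**Lemma III.2** (Uncrossing). *Let $a$ be an anchor of $W$, and let $s,t\in(V\setminus W)\cup\{a\}$ be distinct. Contracting $W$ to a vertex $z$ preserves $\lambda(s,t)$. The mincuts between $s$ and $t$ that avoid $a$ are exactly the sets $Y'\cup P$ such that*

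- *$Y'$ avoids $z$ and is a mincut of $H/W$ between the images of $s$ and $t$, and*
- *$P$ is a piece of $W$ with $\operatorname{att}(P)\subseteq Y'$.*

*Proof.* Let $Y\not\ni a$ be a mincut between $s$ and $t$. The set $Y\setminus W$ separates $s$ from $t$, so $\delta(Y\setminus W)\ge\delta(Y)$. The set $W\setminus Y$ contains $a$, so $\delta(W\setminus Y)\ge\delta(W)$. By (2), both are equalities and no edge joins $Y\cap W$ to $V\setminus(Y\cup W)$. This gives the stated form and the preservation of $\lambda(s,t)$.

Conversely, $\delta(Y'\cup P)=\delta(Y')+\delta(P)-2w(P,V\setminus W)=\delta(Y')$. ∎

Applying the lemma repeatedly, to a cut or to its complement, gives the following.

**Corollary III.3** (Rounding). *Let $W_1,\dots,W_d$ be disjoint sets with chosen anchors. Suppose each of $s,t$ is a chosen anchor or lies outside all the $W_i$. Then contracting every $W_i$ preserves $\lambda(s,t)$. An $(s,t)$-mincut remains one if each $W_i$ is moved to the side of its anchor.*

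### B. Decompositions

**Definition III.4.** A *decomposition* of $H$ is a tree whose leaves are the vertices of $H$ and whose internal nodes, called *cells*, have degree at least three. Every edge between two cells must split the leaves into the two sides of a mincut. The *value* of a tree edge is the value of the cut it defines.

Deleting a cell splits $V$ into its *branches*. Contracting each branch gives the *cell graph*. A graph is *prime* if all its mincuts are trivial, and a decomposition is *prime* if all its cell graphs are.

Every branch is a single vertex or a mincut, so it has an anchor. By Corollary III.3, a mincut between two vertices of a cell graph lifts to a mincut of $H$ between any anchors of those branches. Hence we can *refine* a decomposition by replacing a cell with a decomposition of its cell graph.

**Lemma III.5.** *The cell graphs of a decomposition have $O(|V|)$ vertices and $|E|+O(|V|)$ edges in total, and can be built in $\tilde O(|E|)$ time.*

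*Proof.* The tree has $O(|V|)$ edges, which bounds the number of vertices. Root it at a leaf. An edge of $H$ joins two child branches only at the lowest common ancestor of its ends. In addition, each child branch has at most one merged edge to the parent branch. The weight of that edge is the value of the child branch minus its weight to its siblings. Lowest common ancestors and subtree sums give all these weights. ∎

**Lemma III.6.** *In a prime decomposition, $\lambda(s,t)$ is the least value $\mu$ on the tree path from $s$ to $t$.*

*Proof.* Clearly $\lambda(s,t)\le\mu$. Let the path have edges $e_0,\dots,e_r$. Put $p_0=s$ and $q_r=t$. For $0<j<r$, choose $p_j,q_j$ so that the side of $e_j$ containing $s$ is a $(p_j,q_j)$-mincut. Then $\lambda(p_j,q_j)\ge\mu$.

At the cell between $e_{j-1}$ and $e_j$, the vertices $p_{j-1}$ and $q_j$ anchor the two corresponding branches. By Corollary III.3 and primeness, $\lambda(p_{j-1},q_j)$ is the smaller of the two edge values, and so is at least $\mu$. The sequence $p_0,q_1,p_1,q_2,\dots,q_r$ now shows that $\lambda(s,t)\ge\mu$. ∎

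Anchors in a prime decomposition are easy to find. If a branch $X$ is a $(p,q)$-mincut, then $p$ is reachable from the edge defining $X$ through edges of value at least $\delta(X)$. Every leaf $a\in X$ reachable in this way has $\lambda(a,q)=\delta(X)$, so it is an anchor of $X$.

## IV. Part I: Computing a Prime Decomposition

**Theorem IV.1.** *A prime decomposition of $G$ can be computed deterministically within the bounds of Theorem I.3.*

Call $A\subseteq V(H)$ a *cover* of $H$ if every nontrivial mincut of $H$ is a mincut between two vertices of $A$. The whole vertex set is a cover. A graph with a cover of size at most one is prime.

Covers are inherited: in any cell graph of a decomposition of $H$, the branches meeting $A$ form a cover. Indeed, a nontrivial mincut of the cell graph lifts to a nontrivial mincut of $H$. It is therefore a mincut between two vertices of $A$, and remains one between their images.

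### A. Removing Cuts That Isolate One Terminal

Let $|A|\ge2$. For $a\in A$, let $F_a$ be the largest minimum cut containing $a$ and avoiding $A\setminus\{a\}$. These maximal isolating cuts were introduced and computed in [HHS24], building on [LP20]. For completeness we prove the weaker bound that we need.

**Lemma IV.2.** *The sets $F_a$ have total size $O(|V|)$. They can be found in $\tilde O(|E|)$ time plus $O(\log^2 n)$ max-flows on contractions of $H$ and further max-flows of total size $O(|E|)$.*

*Proof.* For $\emptyset\ne B\subsetneq A$, let $F(B)$ be the largest minimum cut containing $B$ and avoiding $A\setminus B$. Set $F(\emptyset)=\emptyset$ and $F(A)=V$. By (1), $F_a\subseteq F(B)$ whenever $a\in B$.

Any three sets satisfy [Lov93, Problem 6.48]

$$\delta(X)+\delta(Y)+\delta(Z)\ge\delta(X\setminus(Y\cup Z))+\delta(Y\setminus(X\cup Z))+\delta(Z\setminus(X\cup Y))+\delta(X\cap Y\cap Z).$$

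Apply this to $F(B_1),F(B_2),F(B_3)$ for disjoint nonempty $B_i$. By minimality, their common intersection has value zero, so it is empty.

Name the vertices of $A$ by bit strings of length $O(\log n)$. Compute $F(B)$ for every $B$ defined by prescribing at most two bits. Say that a prefix *fits* a vertex $x$ if $x\in F(B)$ for every such prescription that the prefix satisfies. Two positions suffice to tell three distinct strings apart, so at most two prefixes of each length fit $x$. We find them by extending one bit at a time.

Let $R_a$ be the set of vertices that the name of $a$ fits. Then $F_a\subseteq R_a$ and $R_a\cap A=\{a\}$, and each vertex lies in at most two sets $R_a$. One max-flow with $V\setminus R_a$ contracted gives $F_a$. ∎

**Lemma IV.3.** *Given a cover $A$ of $H$ with $|A|\geq 2$, we can compute a decomposition of $H$ with the following property. If $|A|\le3$, all cell graphs are prime. Otherwise all but one designated cell graph are prime. The designated one inherits a cover of size $|A|$, and each of its nontrivial mincuts has at least two cover vertices on each side.*

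*Proof.* Call $a\in A$ *exposed* if $\delta(F_a)=\max_{a'\in A\setminus\{a\}}\lambda(a,a')$. We obtain these maxima from one GHTREE by merging its edges in decreasing order of weight.

Order the exposed vertices. For each of them, let $Y_a$ be $F_a$ minus the sets $F_{a'}$ of all earlier exposed $a'$. By (2), each subtraction leaves a minimum isolating cut for $a$. Thus the $Y_a$ are disjoint mincuts, and they have the same union as the exposed $F_a$.

For each exposed $a$, compute a maximal chain of subsets of $Y_a$ that contain $a$ and have value $\delta(Y_a)$. By Fact II.1, one max-flow with $V\setminus Y_a$ contracted suffices: start with the set reachable from $a$, and add the other residual strong components in reverse topological order. Together the chains form a laminar family of mincuts. Its nontrivial members define our decomposition.

Let $Z$ be a nontrivial mincut of a new cell graph, lifted to $H$. It crosses no chosen cut and is not itself a chosen cut. We claim that each side of $Z$ contains at least two vertices of $A$.

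Otherwise, since $A$ is a cover, we may assume that $Z\cap A=\{a\}$ and that $Z$ is an $(a,a')$-mincut with $a'\in A$. Then $\delta(Z)\le\delta(F_a)\le\delta(Z)$, so $a$ is exposed and $Z\subseteq F_a$.

- If $|A|=2$, we may choose the side $Z$ so that $a$ comes first in the order. Then $F_a=Y_a$.
- If $|A|\ge3$, then $Z$ is disjoint from every other $Y_{a''}$, because it would otherwise cross that set.

In both cases $Z\subseteq Y_a$. It contains $a$ and crosses no member of the chain for $a$, so it extends that chain. This contradicts maximality and proves the claim.

The claim settles the case $|A|\le3$. For $|A|\ge4$, designate the cell whose branches are the sets $Y_a$ and the remaining single vertices. Each of its branches contains at most one vertex of $A$, so it has the stated property. Every other cell has a branch containing some $V\setminus Y_a$, and hence all but at most one vertex of $A$. By the claim, its cell graph is prime. ∎

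### B. Shrinking the Cover by Perturbation

Name the vertices by strings of $\lceil\log_2 n\rceil$ bits. Let $\mathcal S$ consist of all unions of two sets, each defined by prescribing at most two bits. Then $|\mathcal S|\le q$ for some $q=O(\log^4 n)$. Whenever $\{t,t'\}\cap\{x,y\}=\emptyset$, some $S\in\mathcal S$ contains $t,t'$ and avoids $x,y$.

Let $K$ be one more than the total edge weight. Obtain $H_S$ from $H$ by multiplying the weight of each edge by $K+1$ if it has an end in $S$, and by $K$ otherwise. Every $(s,t)$-mincut of $H_S$ is an $(s,t)$-mincut of $H$.

**Lemma IV.4.** *Let $A$ be a cover of $H$ of size $k\ge4$, such that every nontrivial mincut has at least two vertices of $A$ on each side. From a* GHTREE *of each $H_S$, we can compute in $\tilde O(|V|)$ time a decomposition of $H$ and, for each cell graph, a cover of size at most $(1-\frac1{8q})k$.*

*Proof.* Turn the GHTREE of $H_S$ into a decomposition of $H$: replace each internal vertex by a cell, and attach that vertex to the cell as a leaf. Any two leaves at the same cell have a trivial mincut in $H_S$. Let $L_S$ be a largest subset of $A$ consisting of leaves at one cell.

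*Case 1: $|L_S|\le(1-\frac1{4q})k$ for some $S$.* Output this decomposition. Every branch that is not a leaf is a nontrivial mincut, so it contains at least two vertices of $A$. A cell with $\ell\le|L_S|$ leaves from $A$ therefore inherits a cover of size at most
$$\ell+(k-\ell)/2\le\left(1-\tfrac1{8q}\right)k.$$

*Case 2: otherwise.* The set $I=\bigcap_S L_S$ has more than $3k/4$ vertices. Let $t_1,t_2$ be two vertices of $I$ of largest degree. Output a single cell with
$$A'=(A\setminus I)\cup\{t_1,t_2\}.$$
Its size is less than $k/4+2\le3k/4$. We must show that it is a cover.

Let $Y$ be a nontrivial $(t,r)$-mincut with $r\in A$ and $t\in I\setminus\{t_1,t_2\}$. Pairs in $I$ have trivial mincuts, so $\lambda(t,t_i)=\deg(t)\ge\delta(Y)$ for $i=1,2$.

Suppose that $t_1,t_2\notin Y$. Then $\delta(Y)=\deg(t)$, which means that
$$w(\{t\},Y\setminus\{t\})=w(Y\setminus\{t\},V\setminus Y).$$
By connectivity both sides are positive. Take an edge $xy$ with $x\in Y\setminus\{t\}$ and $y\notin Y$. Choose $t_i\ne y$, and $S\in\mathcal S$ containing $t,t_i$ and avoiding $x,y$. In $H_S$, the cut $Y$ has value less than $(K+1)\deg(t)$. Both trivial cuts between $t$ and $t_i$ have at least that value. This contradicts $t,t_i\in L_S$.

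So some $t_i$ lies in $Y$. Since $\lambda(t_i,r)\ge\min\{\lambda(t_i,t),\lambda(t,r)\}=\delta(Y)$, the set $Y$ is a $(t_i,r)$-mincut. If $r\notin A'$, apply the same argument to $V\setminus Y$. Hence $A'$ is a cover. ∎

*Proof of Theorem IV.1.* Assume $n\ge3$, and start with one cell and the cover $V(G)$. In each round, refine every unfinished cell by Lemma IV.3, and then refine each designated cell by Lemma IV.4. A cell is finished once Lemma IV.3 shows it is prime or its cover has size at most one. The largest cover of an unfinished cell shrinks by a factor $1-\frac1{8q}$ per round, so there are $O(q\log n)$ rounds.

By Lemma III.5, the cell graphs of a round have $O(n)$ vertices and $O(m)$ edges in total. We batch independent GHTREE calls by taking the disjoint union of their graphs and deleting the zero-weight edges of the resulting tree. We batch max-flow calls by identifying their sources and identifying their sinks. Each round then makes polylogarithmically many calls of the required size. Perturbations are never compounded, so all weights remain polynomial in $n$. ∎

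## V. Part II: The Separation Oracle

### A. Probes

A *probe* is a pair $(b,B)$ with $\emptyset\ne B\subseteq V\setminus\{b\}$, of one of two kinds:

- a *pair probe* has $B=\{v\}$, and is *located* at $b$ and $v$;
- a *star probe* has $B\subseteq N(b)$, and is located at $b$.

A cut *witnesses* the probe if $b$ is on one side and all of $B$ is on the other. The probe *holds for $s,t$* if some mincut between $s$ and $t$ witnesses it. A separation query asks whether a pair probe holds.

**Lemma V.1.** *Let $Y,Z$ be $(s,t)$-mincuts. If $Y$ witnesses a probe located inside $Z$, then so does $Y\cap Z$.*

*Proof.* The only case that needs an argument is a star probe with $b\notin Y\supseteq B$. Here $b\in Z\setminus Y$ has no neighbor in $Y\setminus Z$ by Fact II.1, so $B\subseteq Z$. ∎

Let $U(s,t,b)$ be the set of neighbors of $b$ in the largest $(s,t)$-mincut avoiding $b$. If there is no such mincut, let it be empty. A star probe $(b,B)$ holds for $s,t$ exactly when $B\subseteq U(s,t,b)$ or $B\subseteq U(t,s,b)$. These two sets are disjoint by Fact II.1. Let $\mathcal U(b)$ be the family of all nonempty sets $U(s,t,b)$.

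**Lemma V.2.** *The family $\mathcal U(b)$ is laminar.*

*Proof.* Let $Y$ and $Y'$ be the largest $(s,t)$- and $(s',t')$-mincuts avoiding $b$. Suppose they share a neighbor of $b$. By (2),

$$\delta(Y\setminus Y')+\delta(Y'\setminus Y)<\lambda(s,t)+\lambda(s',t').\tag{3}$$

The two cuts divide $V$ into four corners. Each of the two pairs occupies two corners, and each of these corners separates that pair. We claim that some corner occupied by the first pair is opposite to a corner occupied by the second.

If $s,t$ are on the same side of $Y'$, then the corners opposite to theirs make up the other side of $Y'$, which contains $s'$ or $t'$. The case that $s',t'$ are on the same side of $Y$ is symmetric. Otherwise each pair occupies a diagonal, and $\lambda(s,t)=\lambda(s',t')$. By (3), neither pair occupies $Y\setminus Y'$ and $Y'\setminus Y$, so both occupy the other diagonal. This proves the claim.

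By (3), the two corners in the claim are $Y\cap Y'$ and $V\setminus(Y\cup Y')$. By (1), $Y\cup Y'$ is then an $(s,t)$-mincut or an $(s',t')$-mincut. It avoids $b$, so it equals $Y$ or $Y'$. ∎

Order $N(b)$ so that every member of $\mathcal U(b)$ is an interval. In a star probe $(b,B)$, we may then replace $B$ by its first and last elements without changing the answer for any pair $s,t$.

### B. The Centroid Recursion

An *instance* is a graph $H$ with a prime decomposition. The first instance is $G$. In a two-vertex instance every probe holds. In a larger instance, choose a centroid $c$ of the tree of cells. Let its branches be $X_1,\dots,X_d$, with values $\delta_1\ge\dots\ge\delta_d$ and anchors $a_1,\dots,a_d$, and put $W_h=V\setminus X_h$.

Let $\mu(x)$ be the least value on the tree path from $x$ to $c$. Then $\mu(a_i)=\delta_i$. By Lemma III.6,

$$\lambda(x,y)\ge\min\{\mu(x),\mu(y)\},\quad\text{with equality if $x,y$ are in different branches.}\tag{4}$$

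In particular, $a_j$ is an anchor of $W_h$ whenever $j\ne h$ and $\delta_j\ge\delta_h$.

Call a branch $h$ *regular* unless $h=1$ and $\delta_1>\delta_2$. An irregular branch is a single vertex. Otherwise $W_1$ would have an anchor in some $X_k$, which would force $\delta_k\ge\delta_1$.

For regular $h$, give $W_h$ the anchor $\bar a_h=a_1$ if $h\ge2$, and $\bar a_1=a_2$. The *child instance* $H_h$ is obtained by contracting $W_h$ to a vertex $z_h$. Its decomposition is the subtree of branch $h$, with the leaf $z_h$ in place of $c$. This is again a prime decomposition, because the cell graphs are unchanged and a mincut that survives a contraction remains a mincut.

The recursion has depth $O(\log n)$. Apart from $O(n)$ two-vertex instances, the instances at one depth are cell graphs of a coarser decomposition of $G$. By Lemma III.5, they have $O(n)$ vertices and $O(m)$ edges in total.

We cannot afford to store the pieces of every $W_h$, so we use a smaller family for most branches. Call $P\subseteq W_h$ *direct for $h$* if, for each $k\ne h$, the set $P\cap X_k$ is a piece of $X_k$ whose attachment lies in $X_h$. Let $\mathcal D_h$ be the family of these sets. It is closed under union and intersection. A direct set contains none of the $a_k$. Summing the piece condition over $k$ shows that it is a piece of $W_h$, whichever $a_j$ serves as the anchor.

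For regular $h$, define
$$\mathcal P_h=\begin{cases}\text{the family of all pieces of }W_h,&h\le3,\\ \mathcal D_h,&h\ge4.\end{cases}$$

**Lemma V.3.** *Let $g\ne j$ and $\delta_g\le\delta_j$, and let $Y$ be an $(a_g,a_j)$-mincut. Then either $Y\setminus X_g\in\mathcal D_g$, or else $\delta_g=\delta_j$ and $(V\setminus Y)\setminus X_j\in\mathcal D_j$.*

*Proof.* Rounding $Y$ by Corollary III.3 gives a mincut of the prime cell graph. It is either $\{g\}$ or the complement of $\{j\}$. The second case forces $\delta_g=\delta_j$ and is symmetric to the first. So assume that $a_k\notin Y$ for all $k\ne g$.

Fix $k\ne g$. By Lemma III.2, removing $X_i$ from $Y$ for all $i\notin\{g,k\}$ leaves an $(a_g,a_j)$-mincut. Applying that lemma once more shows that $Y\cap X_k$ is a piece with attachment in $Y\cap X_g$. ∎

Say that the pair $s,t$ is *confined to $h$* if $h$ is regular and the mincuts between $s$ and $t$ that avoid $\bar a_h$ are exactly the sets $Y'\cup P$ of the following form. The set $Y'\subseteq X_h$ is a mincut of $H_h$ between the images of $s$ and $t$, and $P\in\mathcal P_h$ satisfies $\operatorname{att}(P)\subseteq Y'$.

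**Lemma V.4.** *The pair $s,t$ is confined to $h$ if (i) $s,t\in X_h$, or (ii) $s\in X_h$, $t\notin X_h$, and $\mu(s)<\mu(t)$.*

*Proof.* In both cases $h$ is regular. In case (ii), $\bar a_h$ lies in a heaviest branch other than $h$, so $\mu(\bar a_h)\ge\mu(t)>\lambda(s,t)$. By (4), no cut of value $\lambda(s,t)$ separates $t$ from $\bar a_h$, and we may replace $t$ by $\bar a_h$. Lemma III.2 now proves both cases for $h\le3$.

Let $h\ge4$, and let $Y\not\ni a_1$ be a mincut between $s$ and $t$. It remains to show that the piece $Y\cap W_h$ is direct. Suppose it is not. The set $Y\cup X_h$ has value $\delta_h$, so it is an $(a_h,a_1)$-mincut. Lemma V.3 gives $\delta_h=\delta_1$ and $a_2,a_3\in Y$.

In case (ii), this is impossible, because $\lambda(a_1,a_2)=\delta_1>\lambda(s,t)$.

In case (i), repeat the argument for $V\setminus Y$ with the anchor $a_2$ of $W_h$. The set $W_h\setminus Y$ contains $a_1$, so it is not direct. Hence it contains $a_3$, which is a contradiction. ∎

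### C. Passing a Probe to a Child

Fix a regular $h$ and a family $\mathcal P\in\{\mathcal P_h,\mathcal D_h\}$. Write $X,W,z$ for $X_h,W_h,z_h$.

A vertex $x\in W$ is *movable* if some member of $\mathcal P$ contains it. In that case let $P(x)$ be the smallest such member, and let $\alpha(x)=\operatorname{att}(P(x))$. Put $P(x)=\bot$ for immovable $x$, and $\alpha(x)=\{x\}$ for $x\in X$. For $b\in W$, define

$$\operatorname{up}(b)=\{y\in N(b): y\in X,\text{ or $y$ is movable and }b\notin P(y)\},$$

$$\operatorname{down}(b)=\begin{cases}N(b)\cap(W\setminus P(b)),&\text{if $b$ is movable},\\ \emptyset,&\text{otherwise.}\end{cases}$$

If $b,y$ are adjacent and both movable, then $P(b)$ and $P(y)$ are nested, since no edge joins their two differences. Therefore $\operatorname{up}(b)$ and $\operatorname{down}(b)$ are disjoint.

**Lemma V.5** (Transfer). *Let $\mathcal Y$ be a family of subsets of $X$, and let*
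$$\mathcal C=\{Y'\cup P: Y'\in\mathcal Y,\ P\in\mathcal P,\ \operatorname{att}(P)\subseteq Y'\}.$$
*Write $[b,B]$ for the statement that a member of $\mathcal Y$ witnesses $(b,B)$ in $H_h$. A member of $\mathcal C$ witnesses a probe of $H$ exactly when the corresponding condition below holds.*

1. *For a probe $(b,B)$ located in $X$: $[b,B']$, where $B'$ is the image of $B$.*
2. *For a pair probe on $u\in W$ and $v\in X$: $[z,\{v\}]$, or $u$ is movable and $[z,\alpha(u)]$.*
3. *For a pair probe on $u,v\in W$: $P(u)\ne P(v)$, and $[z,\alpha(x)]$ for some movable $x\in\{u,v\}$.*
4. *For a star probe $(b,B)$ with $b\in W$: either $B\subseteq\operatorname{up}(b)$ and $[z,\bigcup_{y\in B}\alpha(y)]$, or $B\subseteq\operatorname{down}(b)$ and $[z,\alpha(b)]$.*

*Proof.* We use throughout that shrinking a piece can only shrink its attachment.

(1) A witness in $\mathcal Y$ lifts with $P=\emptyset$. Conversely, let $Y'\cup P$ be a witness. Dropping $P$ could matter only for a star probe with $b\notin Y'$ and $B\cap P\ne\emptyset$. But then $b\in\operatorname{att}(P)\subseteq Y'$, a contradiction.

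(2) A witness contains $v$ or contains $P(u)$, which gives one of the two conditions. Conversely, if $v\in Y'$, then $Y'$ is a witness. If $\alpha(u)\subseteq Y'$, then one of $Y'$ and $Y'\cup P(u)$ is a witness.

(3) Necessity is clear. Conversely, suppose $\alpha(u)\subseteq Y'$. If $v\notin P(u)$, use $Y'\cup P(u)$. Otherwise $P(v)\subsetneq P(u)$, so $u\notin P(v)$, and we use $Y'\cup P(v)$.

(4) For a witness that contains $B$ and avoids $b$, we may shrink $P$ to $\bigcup_{y\in B\cap W}P(y)$. This gives the first alternative. For a witness that contains $b$ and avoids $B$, we may shrink $P$ to $P(b)$. All neighbors of $b$ in $X$ then lie in $\alpha(b)\subseteq Y'$, which gives the second alternative. The same choices of $P$ prove the converse. ∎

*The query step.* To evaluate a probe for $s,t$, first test the conditions of Lemma V.4. If one holds, apply Lemma V.5 with $\mathcal P_h$ and evaluate the resulting probes in $H_h$.

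Otherwise $s\in X_g$ and $t\in X_h$ with $g\ne h$, and $\mu(s)=\mu(t)=\lambda(s,t)=:\lambda$. Both branches are then regular. On the path from $s$ to $c$, take the edge of value $\lambda$ closest to $c$, and let $S\subseteq X_g$ be its side containing $s$. Define $T\subseteq X_h$ for $t$ in the same way, and put $M=V\setminus(S\cup T)$. Both $S$ and $T$ are mincuts between $s$ and $t$. There are four cases.

*Case (a): a pair probe has its vertices in two different sets among $S,M,T$.* The probe holds.

*Case (b): the probe is located in $S$ or in $T$.* By symmetry, assume it is in $S$. By Lemma V.1, it is enough to consider $(s,t)$-mincuts contained in $X_g$. These are exactly the $(s,z_g)$-mincuts of $H_g$. We evaluate the image of the probe there.

*Case (c): the probe is located in $M$ and $\max\{\delta_g,\delta_h\}>\lambda$.* We claim that it holds for $s,t$ exactly when it holds for $s,\bar a_g$ or for $t,\bar a_h$.

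By symmetry, let $\delta_g>\lambda$. The vertices $a_g,\bar a_g,\bar a_h$ all have $\mu>\lambda$, so no cut of value $\lambda$ separates them. By (4), $\lambda(s,\bar a_g)=\lambda(t,\bar a_h)=\lambda$. Hence every mincut between $s$ and $t$ is a mincut for one of the two new pairs.

Conversely, take a witness for one of the new pairs, and let $Y$ be its side avoiding the three anchors. If $Y$ contains only one of $s,t$, we are done. Otherwise $s$ and $t$ are both anchors of $Y$. Apply Lemma III.2 twice to the set $Y$ and the pair $a_g,\bar a_g$: first with anchor $t$ and mincut $X_g$, then with anchor $s$ and mincut $W_g$. We find that $Y\cap X_g$ and $Y\cap W_g$ both have value $\lambda$, and that their attachments lie in $X_g$ and $W_g$ respectively. So both are mincuts between $s$ and $t$, and no vertex outside $Y$ is adjacent to both. One of them therefore witnesses the probe, which proves the claim.

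The two new pairs satisfy Lemma V.4(ii). We pass the probe to $H_g$ and to $H_h$ by Lemma V.5.

*Case (d): the probe is located in $M$ and $\delta_g=\delta_h=\lambda$.* Now $S=X_g$ and $T=X_h$. Applying Lemma V.1 to a witness and then to its complement, we may assume $X_g\subseteq Y\subseteq W_h$. Such a $Y$ is an $(a_g,a_h)$-mincut. By Lemma V.3, either $Y=X_g\cup P$ with $P\in\mathcal D_g$, or $V\setminus Y=X_h\cup P$ with $P\in\mathcal D_h$.

Conversely, suppose $X_g\cup P$ witnesses the probe for some $P\in\mathcal D_g$. Then $X_g\cup(P\setminus X_h)$ is an $(s,t)$-mincut. It is also a witness, because $P\cap X_h$ has no neighbor in $M$. The same holds with $g$ and $h$ exchanged.

We therefore apply Lemma V.5 with $(\mathcal Y,\mathcal P)=(\{X_g\},\mathcal D_g)$ and with $(\{X_h\},\mathcal D_h)$. Every condition $[z,\cdot]$ is true, so no recursion is needed.

### D. Computing the Laminar Families

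We compute $\mathcal U(b)$ for every vertex of every instance, children first. In a two-vertex instance, $\mathcal U(b)=\{N(b)\}$.

Otherwise let $b\in X_k$. For a regular $h\ne k$, a family $\mathcal P\in\{\mathcal P_h,\mathcal D_h\}$, and $U\subseteq N(z_h)$, put
$$\operatorname{pull}(U)=\{y\in\operatorname{up}(b):\alpha(y)\subseteq U\}.$$
Form the following list of subsets of $N(b)$:

- **(L1)** if $k$ is regular, the preimages of the members of $\mathcal U(b)$ in $H_k$;
- **(L2)** for regular $h\ne k$ and $U\in\mathcal U(z_h)$, the set $\operatorname{pull}(U)$ with respect to $\mathcal P_h$;
- **(L3)** for $h\ne k$ such that $\delta_h=\delta_j$ for some $j\notin\{h,k\}$, the set $\operatorname{pull}(N(z_h))$ with respect to $\mathcal D_h$;
- **(L4)** for regular $h\ne k$, the sets $\operatorname{down}(b)$ with respect to $\mathcal P_h$ and $\mathcal D_h$.

**Lemma V.6.** *The nonempty sets in this list are exactly the members of $\mathcal U(b)$.*

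*Proof.* We first show that every nonempty listed set belongs to $\mathcal U(b)$.

*(L1).* Lift a pair of $H_k$ to $H$ by replacing $z_k$ with $\bar a_k$. Let $Y$ be the largest mincut of the lifted ordered pair that avoids $b$. If $\bar a_k\in Y$, then $W_k\subseteq Y$ by Corollary III.3 and maximality. Otherwise, by Lemma III.2, $Y\cap W_k$ is a piece with attachment in $Y$, so it contains no neighbor of $b$. In either case, $N(b)\cap Y$ is the preimage of the corresponding set in $H_k$.

*(L4).* Let $W'=W_h$ if the family consists of all pieces, and $W'=X_k$ if it is $\mathcal D_h$. Then $P(b)$ is the smallest piece of $W'$ containing $b$, and $\operatorname{down}(b)=N(b)\cap(W'\setminus P(b))$. Since $b$ is movable, $|W'|\ge2$, and $W'$ is an $(a,a')$-mincut for its anchor $a$ and some $a'$. The largest $(a,a')$-mincut inside $W'$ that avoids $b$ is $W'\setminus P(b)$. Lemma V.1 gives $\operatorname{down}(b)=U(a,a',b)$.

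*(L2) and (L3).* The set is $\operatorname{pull}(U)$, where $U=U(s,t,z_h)$ for a pair of $H_h$. For (L3), take $(s,t)=(a_h,z_h)$. If $t=z_h$, lift $t$ to an anchor of $W_h$ as follows:

- in (L2) with $h\le3$, take $\bar a_h$;
- in (L2) with $h\ge4$, take $a_j$ with $j\in\{1,2\}\setminus\{k\}$;
- in (L3), take $a_j$ for the index $j$ in its definition.

Let $Y'$ be the mincut of $H_h$ that defines $U$. Let $Y^*$ be the union of $Y'$ and all $P(y)$ with $y\in\operatorname{pull}(U)\cap W_h$. By Lemma III.2, $Y^*$ is an $(s,t)$-mincut of $H$. It contains $\operatorname{pull}(U)$ and avoids $b$. Let $Y\supseteq Y^*$ be the largest $(s,t)$-mincut avoiding $b$.

Define $W'\ni b$ as in the argument for (L4), with anchor $a=\bar a_h$ or $a=a_k$ respectively. Note that $a\notin Y^*$. We claim that $a\notin Y$. Otherwise Lemma III.2 shows that $W'\setminus Y$ is a piece containing $b$ whose attachment avoids $Y$. It also shows that $Y^*\cap W'$ is a piece, and these two pieces are disjoint. Take $y\in\operatorname{pull}(U)$. If $y\notin W'$, then $y$ lies both in that attachment and in $Y$. If $y\in W'$, then the edge $yb$ joins two disjoint pieces. Both are impossible, so $a\notin Y$.

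It follows that $Y=Y''\cup P$, where $Y''\subseteq X_h$ is a mincut of $H_h$ for the same ordered pair, $P$ belongs to the family in use, and $\operatorname{att}(P)\subseteq Y''$:

- for the family of all pieces, this is Lemma III.2;
- for $\mathcal D_h$ with $t\in X_h$, it follows from Lemma V.4(i) and $a_k\notin Y$;
- for $\mathcal D_h$ with $t=a_j$, apply Lemma III.2 to $Y$ and Lemma V.3 to $Y\cup X_h$, where $a_k\notin Y$ rules out the second alternative.

Since $Y''\subseteq Y'$, every neighbor of $b$ in $Y$ belongs to $\operatorname{pull}(U)$. Thus $\operatorname{pull}(U)=U(s,t,b)$.

*Completeness.* Fix $s,t$. The query step is valid for star probes $(b,B)$ with $B$ of any size, and its case does not depend on $B$. In every case it shows that the probe holds exactly when $B$ is contained in one of certain listed sets, which depend only on $s,t,b$. Specifically, part 1 of Lemma V.5 and Case (b) give sets of type (L1). Part 4 gives sets of types (L2) and (L4), or (L3) and (L4) in Case (d).

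Taking $B=U(s,t,b)\ne\emptyset$, we obtain a listed set $L\supseteq U(s,t,b)$ for which $(b,L)$ holds. Then $L$ is contained in one of the disjoint sets $U(s,t,b)$ and $U(t,s,b)$. Hence $L=U(s,t,b)$. ∎

### E. Proofs of the Main Results

*Proof of Theorem I.3.* Compute a prime decomposition by Theorem IV.1, and build all instances of the centroid recursion.

*a) Piece records.* In each instance, compute a maximum flow from $X_h$ (contracted) to $\bar a_h$ for each regular $h\le3$. Also compute a maximum flow from $z_k$ to $a_k$ in each $H_k$. After batching, this takes $O(1)$ calls per depth.

By Fact II.1, a vertex lies in a piece exactly when it cannot reach the anchor in the residual graph. Its smallest piece consists of the vertices it reaches, other than the source. Number the strong components topologically. Two smallest pieces are equal exactly when their numbers are equal. For adjacent movable vertices, the numbers also tell which piece contains the other.

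Assume the children have been processed, so each $N(z_h)$ is ordered. One pass over each component DAG finds the first and last elements of every $\alpha(x)$. For the pieces of $X_k$, the pass also determines whether the attachment lies in a single branch, and in which one. A vertex is movable with respect to $\mathcal D_h$ for at most one $h$. So each vertex has at most four records, each of constant size.

*b) Laminar families.* Represent a laminar family on $N(b)$ by a forest with $O(|N(b)|)$ nodes. The forest for (L1) is obtained from the child's forest by expanding the leaf $z_k$.

For a family of pull-backs, map each $y\in\operatorname{up}(b)$ to the lowest common ancestor, if there is one, of the first and last elements of $\alpha(y)$ in the forest of $\mathcal U(z_h)$. Then take the compressed subforest spanned by these nodes.

Each neighbor of $b$ belongs to $\operatorname{up}(b)$ with respect to $\mathcal D_h$ for at most one $h\ne k$. Indeed, a neighbor in $X_k$ has only one smallest piece in $X_k$. A neighbor in $X_j$ with $j\ne k$ is adjacent to $X_k$, so it qualifies only for $h=j$. Thus the entire list is described by $O(1)$ forests, built in $\tilde O(|N(b)|)$ time.

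By Lemmas V.2 and V.6, the union of these families is laminar. Merge them by processing all sets in increasing order of size with union-find, joining one representative from each child of the current set. This gives the forest of $\mathcal U(b)$, and a depth-first traversal gives the order of $N(b)$. The total time over all instances is $\tilde O(m)$.

*c) Space.* For each vertex of each instance, keep:

- its branch, its image in the child, and its piece records;
- its position in the order of $N(z_h)$, if it has one, together with the inverse table;
- its value $\mu$, its preorder number in the decomposition rooted at $c$, and the preorder interval below the edge of value $\mu$ closest to $c$ on its path.

Discard everything else. This takes $O(n\log n)$ words.

*d) Query time.* Whenever Lemma V.5 creates a star probe at $z_h$, keep only the first and last elements of its set. Every probe then has constant size, and each query step takes $O(1)$ time.

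Call an evaluation *settled* if, for one of the two orders of its pair $s,t$, the probe is located on the $t$-side of every least-value edge of the $s$–$t$ tree path. Passing to a child preserves this property. The child's least-value edges are among the parent's, and its probes are located at images of the parent's locations. A settled evaluation never enters Case (c). Every child evaluation produced by Case (c) is settled, by the choice of $S$ and $T$. So Case (c) occurs at most once along any chain of recursive calls.

In one application of Lemma V.5, a star probe produces at most one star probe, since $\operatorname{up}(b)$ and $\operatorname{down}(b)$ are disjoint. A star probe therefore costs $O(\log n)$ in total. A pair probe produces at most one pair probe and two star probes. A separation query therefore costs $O(\log^2 n)$. ∎

*Proof of Corollary I.2.* Store the GHTREE with a standard path-minimum structure, so that $\lambda(s,t)$ is available in $O(\log n)$ time.

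A vertex lies in the nearest $(s,t)$-mincut exactly when no $(s,t)$-mincut separates it from $s$. This proves the first item.

Since weights are integers, lowering the weight of $uv$ by one lowers $\lambda(s,t)$ by one if some $(s,t)$-mincut separates $u$ from $v$. Otherwise $\lambda(s,t)$ is unchanged. This proves the second item.

Inserting a unit edge $uv$ raises $\lambda(s,t)$ by one if every $(s,t)$-mincut separates $u$ from $v$, and otherwise leaves it unchanged. By Fact II.1, the former happens exactly when one of $u,v$ is in the nearest $(s,t)$-mincut and the other is in the nearest $(t,s)$-mincut. The first item decides this. ∎

## VI. Future Work

It remains open whether the $O(n)$-space structure of [BPP26], which also reports a separating cut, can be built in almost-linear time. We have also not optimized the number of subroutine calls. Our perturbation scheme uses $O(\log^9 n)$ Gomory-Hu trees, and far fewer may suffice.
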